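\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\var}{var}

\title{Layer Width and the Bullwhip Effect:\\
A Short Proof by Exchanging Two Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bullwhip effect of a layer in a supply network compares the variability of
the orders it places with that of the orders it receives. Y\"u, Cai and Gao
stated that its average decreases with the layer width when the market demands
are independent AR(1) processes with IID coefficients. Their argument concerns
the mean square of the first-layer effect, and it implicitly assumes that the
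forecast window is even or that the coefficients are nonnegative. We give a short
proof of this theorem: add one market, then exchange two labels. The resulting
identity has an evident sign, holds at every width, and needs no moment
assumptions. It also gives their result for demand with a linear trend, for a
window of two periods, or of one period with nonnegative coefficients. Finally,
explicit examples show that the statement is false without a condition on the
signs, and that it can fail in the third layer.
\end{abstract}

\section{Introduction}\label{sec:intro}

Orders in a supply chain often fluctuate more than the demand that causes them.
This is the bullwhip effect (BWE) \citep{lee1997}. Since a layer of suppliers
usually serves many markets, two questions arise. Does serving more markets lower
the BWE of the layer? If so, by what mechanism?

The main theorem of \citet[Proposition~4]{yu2022} addresses the first question.
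It states that the average layer-wise BWE decreases with the width $M$ when the
$M$ market demands are AR(1) processes with independent and identically
distributed (IID) coefficients $\varphi_i$. Their proof makes the statement
precise in two ways. The average is the mean square of the BWE of the first
layer. Also, with $P$ the forecast window, $\varphi^P$ is replaced by
$|\varphi|^P$, which amounts to assuming that
\begin{equation}\label{eq:sign}
P\text{ is even,}\qquad\text{or}\qquad\varphi\ge0\text{ almost surely.}
\end{equation}
Neither point appears in the wording of their proposition. We prove the theorem
in this precise form. Read without restriction on the signs or on the layer, it
is false.

This paper makes three contributions. \textbf{First}, we deduce the theorem from
one elementary identity (Proposition~\ref{prop:main} and Lemma~\ref{lem:swap}).
The proof covers every $M\ge1$ and every distribution satisfying
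\eqref{eq:sign}, and it determines when the decrease is strict.
\textbf{Second}, still under \eqref{eq:sign}, the same identity gives the
companion result of \citet{yu2022} for a linear trend with $P\le2$. For
stationary demand and $P\ge2$, it also handles the mean of the unsquared
first-layer BWE and the mean square of the second-layer BWE. \textbf{Third}, we
give counterexamples to the broader readings of the statement.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:meth} contains the
model and the proofs, Section~\ref{sec:num} gives the examples, and
Section~\ref{sec:conc} concludes.

\section{Literature Review}\label{sec:lit}

Two lines of research are relevant. The first quantifies the BWE.
\citet{chen2000} derive the amplification factor for one retailer with AR(1)
demand and a moving-average forecast; it reappears in Eq.~\eqref{eq:eta}.
\citet{dejonckheere2003} treat replenishment rules as linear filters, and
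\citet{ouyang2010} carry this view to networks. \citet{chen2012} study how
aggregation affects the measured BWE.

The closest work is that of \citet{yu2022}, from whom we take the model, the
statements, and the expression of the squared BWE as a ratio of IID sums. They
expand this ratio in an infinite Taylor series, take expectations term by term,
and argue that the second-order term dominates beyond an unspecified width $M_0$.
A second lemma, on regression lines of convex and concave functions, supplies the
sign of that term in the three cases $P=1$, $P=2$ and $P\ge3$. The expansion
involves all moments of $1/(1-\varphi^2)$. Even the first of these is infinite
for the uniform distribution on $(-1,1)$ used in their simulations. We know of no
other proof of their theorem.

The second line concerns averages at a finite sample size. \citet{hartley1954}
express the bias of a ratio estimator exactly as a covariance, and
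\citet{phan2026} bound divergences for self-normalized sampling without
assumptions on higher moments. \citet{marshall1965} and \citet{burda2016} use
permutation symmetry to compare convex or concave functions of sample means at
different sample sizes; see \citet{mattei2022} for an account.

Our proof combines this use of symmetry with the exchange of two indices in the
classical proof of Chebyshev's sum inequality \citep[Section~2.17]{hardy1952}.
Neither device is new. The contribution is the observation that together they
replace the series, both lemmas, and the case distinction of \citet{yu2022}. No
cited result is needed in the proofs below.

\section{Methodology}\label{sec:meth}

\subsection{Inventory Control Policy}

The suppliers are arranged in layers. Layer one receives $M$ market demand
sequences, and $M$ is called the layer width. Each node divides its order among
its suppliers in the next layer, and the last layer orders from outside the
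network. All nodes share a lead time $L>0$ and an integer window $P\ge1$. A node
with total demand $d$, total order $y$ and inventory position $x$ follows the
order-up-to policy
\[
y(t)=-x(t)+\lambda\sum_{k=1}^{P}d(t-k),\qquad x(t+1)=x(t)+y(t)-d(t),
\]
where $\lambda=L/P$. Eliminating $x$ gives
\begin{equation}\label{eq:filter}
y(t)=(\cF d)(t):=(1+\lambda)\,d(t-1)-\lambda\,d(t-P-1).
\end{equation}
Let $Y_0$ be the total market demand. Since $\cF$ is linear, the total order
placed by layer $l$ is $Y_l=\cF^lY_0$, whatever the links between consecutive
layers.

\subsection{Metric for the Bullwhip Effect}

The BWE of layer $l$ at width $M$ is
\[
\Phi_l^{(M)}=\sqrt{\var(Y_l)/\var(Y_{l-1})}.
\]
As in the proofs of \citet{yu2022}, the variance of a stationary sequence is its
population variance given the demand parameters, and $\E$ averages over these
parameters.

By \emph{heterogeneous AR(1) demand} we mean the following. The coefficients
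$\varphi_i$ are IID copies of a random variable $\varphi\in(-1,1)$. Given the
coefficients, the markets are independent stationary AR(1) processes with a
common noise variance, which we scale to one. Market $i$ then has variance
$\alpha_i$ and lag-$k$ autocovariance $\alpha_i\varphi_i^{|k|}$. By
Eq.~\eqref{eq:filter}, its image under $\cF$ has variance $\alpha_i\eta_i$, where
\begin{equation}\label{eq:eta}
\alpha_i=\frac1{1-\varphi_i^2},\qquad
\eta_i=1+D(1-\varphi_i^P),\qquad D=2\lambda(1+\lambda).
\end{equation}
Variances of independent sequences add, so
\begin{equation}\label{eq:average}
\bigl(\Phi_1^{(M)}\bigr)^2=\frac{\sum_{i=1}^M\alpha_i\eta_i}{\sum_{i=1}^M\alpha_i}.
\end{equation}

\subsection{Impact of Layer Width and Market Demand on BWE}

For completeness, we begin with identical markets
\citep[Proposition~3]{yu2022}.

\begin{proposition}\label{prop:same}
If the market demands are independent copies of one stationary process $d$, then
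$\Phi_l^{(M)}$, whenever defined, depends neither on $M$ nor on the links.
\end{proposition}

\begin{proof}
We have $\var(Y_l)=M\var(\cF^ld)$ for every $l$, and $M$ cancels in the ratio.
\end{proof}

The next proposition is the main theorem.

\begin{proposition}\label{prop:main}
For heterogeneous AR(1) demand satisfying \eqref{eq:sign} and every $M\ge1$,
\[
\E\Bigl[\bigl(\Phi_1^{(M+1)}\bigr)^2\Bigr]\le
\E\Bigl[\bigl(\Phi_1^{(M)}\bigr)^2\Bigr].
\]
The inequality is strict unless $|\varphi|$ is almost surely constant.
\end{proposition}

\begin{proof}
By \eqref{eq:sign}, $\varphi^P=|\varphi|^P$. Thus $\alpha$ strictly increases
with $|\varphi|$, while $\eta$ is bounded and strictly decreases with
$|\varphi|$. Hence $(\alpha_2-\alpha_1)(\eta_1-\eta_2)\ge0$, with equality only
if $|\varphi_1|=|\varphi_2|$. Now apply Lemma~\ref{lem:swap} below to
Eq.~\eqref{eq:average}.
\end{proof}

\begin{lemma}\label{lem:swap}
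Let $(w_i,\xi_i)$ be IID pairs with positive weights $w_i$ and bounded values
$\xi_i$. Put $Z_M=\sum_{i=1}^Mw_i\xi_i/\sum_{i=1}^Mw_i$ and
$S=w_1+\dots+w_{M+1}$. Then, for $M\ge1$,
\begin{equation}\label{eq:swap}
\E[Z_M-Z_{M+1}]=\frac M2\,
\E\left[\frac{w_1w_2\,(w_2-w_1)(\xi_1-\xi_2)}{S(S-w_1)(S-w_2)}\right].
\end{equation}
\end{lemma}

\begin{proof}
Adding one term to a weighted average gives
\begin{equation}\label{eq:add}
Z_M-Z_{M+1}=\frac{w_{M+1}}S\,(Z_M-\xi_{M+1})
=\sum_{i=1}^M\frac{w_iw_{M+1}(\xi_i-\xi_{M+1})}{S(S-w_{M+1})}.
\end{equation}
Each summand is bounded, because $w_{M+1}\le S$ and $w_i\le S-w_{M+1}$. Permuting
the $M+1$ pairs changes neither their joint distribution nor $S$. Relabel
$(i,M+1)$ once as $(1,2)$ and once as $(2,1)$, and average. This shows that each
summand has expectation
\[
\frac12\,\E\left[\frac{w_1w_2(\xi_1-\xi_2)}S
\left(\frac1{S-w_2}-\frac1{S-w_1}\right)\right].
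\]
Combining the two fractions gives Eq.~\eqref{eq:swap}.
\end{proof}

\begin{rmk}\label{rmk:sign}
Condition \eqref{eq:sign} cannot be dropped for any odd $P$. If $P$ is odd and
$\varphi\le0$ is not almost surely constant, then $\alpha$ and $\eta$ both
strictly increase with $|\varphi|$. By Eq.~\eqref{eq:swap}, the mean square then
strictly \emph{increases} at every width. If instead $P$ is odd and $\varphi$ is
symmetric about zero, conditioning on all the $|\varphi_i|$ in
Eq.~\eqref{eq:average} shows that the mean square equals $1+D$ at every width.
\end{rmk}

We turn to the non-stationary case \citep[Proposition~5]{yu2022}. Add a trend
$c+at$, $t=1,\dots,T$, to every market. Following \citet{yu2022}, the variance of
such a sequence is that of its stationary part plus that of its trend over time,
which is $\tau=a^2(T^2-1)/12$. The filter $\cF$ only shifts the trend by the
constant $a(L-1)$. Therefore
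\begin{equation}\label{eq:trend}
\bigl(\Phi_1^{(M)}\bigr)^2=Z_M(\tau_M),\qquad
Z_M(\theta):=\frac{\sum_{i=1}^M(\alpha_i\eta_i+\theta)}{\sum_{i=1}^M(\alpha_i+\theta)},
\end{equation}
with $\tau_M=M\tau$, since the total trend has variance $M^2\tau$. This is the
convention in the experiments of \citet{yu2022}. Their proof adds variances
market by market, which corresponds to $\tau_M=\tau$. We cover both conventions.

\begin{proposition}\label{prop:trend}
Consider heterogeneous AR(1) demand with a common linear trend. If $P\le2$ and
\eqref{eq:sign} holds, then the conclusion of Proposition~\ref{prop:main} remains
true.
\end{proposition}

\begin{proof}
For fixed $\theta\ge0$, $Z_M(\theta)$ is the average of the values
$1+b_i/(\alpha_i+\theta)$ with weights $\alpha_i+\theta$. Here
$b_i=\alpha_i(\eta_i-1)$ equals $D$ if $P=2$ and $D/(1+\varphi_i)$ if $P=1$. So
the weights strictly increase with $|\varphi_i|$, and the values are bounded and
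strictly decrease with it. Also, $Z_M(\theta)$ decreases in $\theta$ because
$b_i>0$. Since $\tau_{M+1}\ge\tau_M$, this fact and Lemma~\ref{lem:swap} give
\[
\E[Z_{M+1}(\tau_{M+1})]\le\E[Z_{M+1}(\tau_M)]\le\E[Z_M(\tau_M)].
\]
The last inequality is strict unless $|\varphi|$ is almost surely constant.
\end{proof}

This completes the proofs of the width results of \citet{yu2022}. The identity
also reaches two quantities that their argument does not treat.

\begin{proposition}\label{prop:more}
Consider heterogeneous AR(1) demand satisfying \eqref{eq:sign}, without trend and
with $P\ge2$. Then (i) $\E[(\Phi_2^{(M)})^2]$ and (ii) $\E[\Phi_1^{(M)}]$ are
nonincreasing in $M$.
\end{proposition}

\begin{proof}
With $s=\varphi^2$, the variance of one market after the first layer is
\[
u=\alpha\eta=\frac1{1-s}+D\,\frac{1-s^{P/2}}{1-s}.
\]
The last fraction is a chord slope of the convex function $s^{P/2}$. Hence $u$
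increases with $|\varphi|$.

(i) Put $C=1+D$. The filter $\cF^2$ has coefficients $(1+\lambda)^2$, $-D$ and
$\lambda^2$, at lags spaced $P$ apart. The variance of one market after the
second layer is thus
\[
\alpha\Bigl(C^2+\frac{D^2}2-2CD\varphi^P+\frac{D^2}2\varphi^{2P}\Bigr)=u\,\xi,
\qquad \xi=C+\frac\eta2-\frac{1+2D}{2\eta}.
\]
The value $\xi$ is bounded and increases with $\eta$, so it decreases with
$|\varphi|$. Apply Lemma~\ref{lem:swap} to the pairs $(u_i,\xi_i)$.

(ii) The ratio $R_M=(\Phi_1^{(M)})^{-2}$ is the average of the values $1/\eta_i$
with weights $u_i$. By convexity of $r\mapsto r^{-1/2}$,
\[
\Phi_1^{(M)}-\Phi_1^{(M+1)}\ge-H\,(R_M-R_{M+1}),\qquad
H=\tfrac12R_{M+1}^{-3/2}.
\]
The factor $H$ is positive, bounded, and symmetric in the $M+1$ markets.
Multiplying Eq.~\eqref{eq:add} by $H$ before relabelling therefore gives
Eq.~\eqref{eq:swap} with $H$ inside both expectations. Since $u$ and $1/\eta$
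both increase with $|\varphi|$, we obtain $\E[H(R_M-R_{M+1})]\le0$, as required.
\end{proof}

\section{Numerical Examples}\label{sec:num}

\subsection{Setup}

Let $\varphi$ equal $0$ or $\varphi_*$, each with probability $1/2$, and let
there be no trend. If $c_0,\dots,c_l$ are the coefficients of the polynomial
$(1+\lambda-\lambda z)^l$, the variance of one market after $l$ layers is
\[
V_l(\varphi)=\frac1{1-\varphi^2}\sum_{j,k=0}^lc_jc_k\,\varphi^{P|j-k|}.
\]
At width two the coefficients agree with probability $1/2$. Otherwise
\[
\Phi_l^2=\frac{V_l(0)+V_l(\varphi_*)}{V_{l-1}(0)+V_{l-1}(\varphi_*)}.
\]
All entries of Table~\ref{tab:ex} follow from these formulas without simulation.

\begin{table}[htb]
\centering\small
\caption{Expected BWE at widths one and two, rounded to five decimals}
\label{tab:ex}
\begin{tabular}{cccccccc}
\toprule
&&&&\multicolumn{2}{c}{$(V_{l-1},V_l)$}&\multicolumn{2}{c}{Expectation}\\
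No.&$(L,P)$&$\varphi_*$&Quantity&at $0$&at $\varphi_*$&$M=1$&$M=2$\\
\midrule
1&$(2,2)$&$1/\sqrt2$&$\Phi_1^2$&$(1,5)$&$(2,6)$&4.00000&3.83333\\
2&$(2,2)$&$1/\sqrt2$&$\Phi_2^2$&$(5,33)$&$(6,30)$&5.80000&5.76364\\
\midrule
3&$(2,2)$&$1/\sqrt2$&$\Phi_3^2$&$(33,245)$&$(30,198)$&7.01212&7.02193\\
4&$(1,1)$&$-1/2$&$\Phi_1^2$&$(1,5)$&$(4/3,\,28/3)$&6.00000&6.07143\\
5&$(1,1)$&$1/5$&$\Phi_1$&$(1,5)$&$(25/24,\,35/8)$&2.14273&2.14279\\
6&$(6,2)$&$1/\sqrt2$&$\Phi_2$&$(25,913)$&$(26,770)$&5.74259&5.74358\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Results}

Rows 1 and 2 illustrate Propositions~\ref{prop:main} and~\ref{prop:more}(i).
Row~3 shows that the same network behaves in the opposite way in its third layer.
There the market with the larger incoming variance ($33>30$) also has the larger
amplification ($245/33>198/30$). By Eq.~\eqref{eq:swap}, the mean square strictly
increases at every width, so the theorem does not extend to all layers even for
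large $M$.

Row~4 is an instance of Remark~\ref{rmk:sign}. By continuity, its inequality
persists under a small trend, so \eqref{eq:sign} cannot be dropped from
Proposition~\ref{prop:trend} either. Rows 5 and 6 show that
Proposition~\ref{prop:more}(ii) extends neither to $P=1$ nor to the second layer.

\section{Conclusions}\label{sec:conc}

For independent stationary markets, the squared BWE of a layer is an average of
their amplification factors, weighted by their incoming variances. With IID
parameters, exchanging two markets shows that its expectation (i) falls with the
width if more variable inputs are amplified less, and (ii) rises if they are
amplified more. Heterogeneous AR(1) demand satisfying \eqref{eq:sign} puts the
first layer in case (i), which is the theorem of \citet{yu2022}.

We have assumed a common lead time, window and noise variance, and have used
population variances. Future work could treat sample variances over a finite
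horizon, or determine which coefficient distributions preserve the decrease in
higher layers.

\end{document}
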